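# The first-order SAV scheme for gradient flows beyond subcritical growth: convergence, error estimates, and a sharp threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the first-order, time-discrete scalar auxiliary variable (SAV) scheme for $L^2$ and $H^{-1}$ gradient flows in dimension $d\le3$. The potential is bounded below and satisfies $|F''(s)|\le C(1+|s|^p)$. The analysis of Shen and Xu requires $p<4$ when $d=3$. We allow every $p$, assuming that $F''$ is bounded below when $d=3$ and $p\ge4$. The scheme converges in $H^1$, uniformly on bounded time intervals, for all initial data in $H^1\cap L^{3p/2}$. For data in $H^1\cap L^q$ with $q>3p/2$, we prove error estimates of order up to one, according to the regularity of the initial chemical potential, with no hypothesis on the exact solution. The exponent $3p/2$ is sharp. If $d=3$, $p>4$ and $F''(s)\sim(p+1)\beta|s|^p$, then for a finite-energy datum with a singularity $K|x|^{-2/p}$, where $K>K_*=(2(p-2)/(\beta p^2))^{1/p}$, no subsequence converges to the true solution. For the $L^2$ flow with Dirichlet or periodic boundary conditions, the scheme converges when $K<K_*$.

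**Key words.** scalar auxiliary variable, gradient flows, supercritical growth, singular initial data, error estimates, Allen–Cahn, Cahn–Hilliard

**AMS subject classifications.** 65M12, 65M15, 35K35, 35K58

## 1. Introduction

The purpose of this paper is to determine for which potentials and initial data the SAV scheme of Shen, Xu, and Yang [20] computes the right solution. The scheme is linear and dissipates a modified energy for every time step, however fast the potential grows. One might therefore expect it to converge whenever the initial energy is finite. In three dimensions we show that this is true for polynomial potentials of degree at most six and false for higher degrees, and we locate the transition.

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a smooth bounded domain or a periodic box. Let $\lambda\ge0$, $g=F'$, and

$$E[u]=\int_\Omega\Big(\frac\lambda2u^2+\frac12|\nabla u|^2\Big)dx+E_1[u],\qquad E_1[u]=\int_\Omega F(u)\,dx .$$

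Write $N=-\Delta$, with periodic or homogeneous Neumann boundary conditions. For the $L^2$ flow we also allow homogeneous Dirichlet conditions. Put $A=N+\lambda$ and $M=N^{\ell-1}$, where $\ell=1$ for the $L^2$ flow and $\ell=2$ for the $H^{-1}$ flow. The gradient flow is

$$u_t=-M\mu,\qquad \mu=Au+g(u),\qquad u(0)=u^0. \tag{1.1}$$

Throughout we make two assumptions.

- **(A1)** $F\in C^2(\mathbb R)$, $\inf F>0$, and $|F''(s)|\le C(1+|s|^p)$ for some $p>0$.
- **(A2)** Either $F''$ is bounded below, or $F$ is *subcritical*, meaning that $d\le2$ or that (A1) holds with an exponent less than $4$.

Positivity of $F$ is the usual normalization by an additive constant. For the sharpness results we also use

- **(A3)** $F''(s)/|s|^p\to(p+1)\beta>0$ as $|s|\to\infty$.

Every positive polynomial of degree $p+2\ge4$ satisfies all three.

Let $\Phi(u)=\sqrt{E_1[u]}$, $r^0=\Phi(u^0)$, $t_n=n\tau$ with $0<\tau\le1$, and $\delta u^n=u^{n+1}-u^n$. The first-order SAV scheme is

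$$\begin{gathered}\delta u^n=-\tau M\mu^{n+1},\qquad \mu^{n+1}=Au^{n+1}+\xi^ng(u^n),\\ \xi^n=\frac{r^{n+1}}{\Phi(u^n)},\qquad \delta r^n=\frac{(g(u^n),\delta u^n)}{2\Phi(u^n)} .\end{gathered}\tag{1.2}$$

Let $\mathcal H=L^2$ if $\ell=1$. If $\ell=2$, let $\mathcal H$ be the mean-zero part of $(H^1)'$ with norm $\|N^{-1/2}\cdot\|$. Testing the equation for $\mu^{n+1}$ with $\delta u^n$ gives the energy law

$$\frac12(Au^n,u^n)+(r^n)^2+\sum_{k<n}\Big[\frac{\|\delta u^k\|_{\mathcal H}^2}{\tau}+\frac12(A\delta u^k,\delta u^k)+(\delta r^k)^2\Big]=E[u^0]. \tag{1.3}$$

Shen and Xu [19] derived $H^2$ bounds from (1.3) for subcritical $F\in C^3$. They proved convergence for the $H^{-1}$ flow with $H^4$ data and a growth condition on $F'''$, and for the $L^2$ flow with $H^3$ data, or $H^1$ data if $F''$ is bounded below. Their first-order error estimates, Theorems 4.1 and 4.2 of [19], also assume regularity of the exact solution.

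Later error analyses treat spatial discretizations [5, 13], higher orders [1, 21], and the dependence on the interface width [15]. They concern sufficiently regular solutions, for which local Lipschitz continuity of the nonlinearity can replace growth conditions [21]. Without assuming regularity of the solution, Metzger [16] proved convergence for $H^2$ data, and Lam and Wang [11] for $H^1$ data. Both consider more general Cahn–Hilliard models, with potentials of quartic growth. Known defects of the scheme concern long times at a fixed step [2] or large steps [12]. We know of no earlier SAV result for these flows with unbounded data and critical or supercritical growth.

Under (A1) and (A2) we prove the following.

- **Convergence (Theorem 3.2).** For both flows, the scheme converges in $H^1$ for all $u^0\in H^1\cap L^{3p/2}$, and for $H^1$ data with small singularities in weak $L^{3p/2}$. This covers all $H^1$ data in the critical case $p=4$.
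- **Error estimate (Theorem 4.1).** If $u^0\in H^1\cap L^q$ with $q>3p/2$, and $\mu(0)$ has $2\ell\theta-1$ derivatives in the Sobolev scale of $N$, where $0<\theta\le1$, then the error is $O(\tau^\theta)$. The case $\theta=1$ contains the first-order rates of [19].
- **Sharpness (Theorem 5.1 and Corollary 5.2).** Let $d=3$, $p>4$, and assume (A3). For both flows, a singularity $K|x|^{-2/p}$ with
$$K>K_*:=\Big(\frac{2(p-2)}{\beta p^2}\Big)^{1/p} \tag{1.4}$$
makes every limit of the scheme solve a wrong equation. For the $L^2$ flow with Dirichlet or periodic conditions, the scheme converges if $K<K_*$.

The threshold has a simple origin. Near a singularity, one step of (1.2) acts like $-\Delta u^{n+1}=-g(u^n)$. This reverses the sign of the profile $K|x|^{-2/p}$ and multiplies its amplitude by $(K/K_*)^p$. So the numerical solution can remain unbounded at every step, although the exact solution is bounded for $t>0$, and an $H^2$ bound is not available. We show instead that the singular part decays in a scale-invariant norm.

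Several ingredients are borrowed. The exponent $3p/2$ is the critical exponent of the focusing heat equation [4, 23]. The function $K_*|x|^{-2/p}$ is its singular steady state, whose role as a threshold is classical [8]. Estimate (2.4) is a discrete form of the inequality of Meyer [18] and Yamazaki [24]. Control of $\Phi(u^n)-r^n$ by Taylor expansion appears in [17], and section 4 uses standard nonsmooth-data techniques [7, 22]. Doubly exponential growth under explicit stepping, which drives section 5, is also the mechanism in [10].

Section 2 contains the bounds in the critical space. Sections 3 and 4 prove convergence and the error estimate. Section 5 proves the failure of convergence, and section 6 lists the remaining questions.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and pairing. For $s\in\mathbb R$, $V^s$ is the Hilbert scale with norm $\|v\|_s=\|(I+N)^{s/2}v\|$. Thus $V=V^1$ is $H^1$ with the essential boundary condition, if any, and initial data are always taken in $V$. For $1<q<\infty$, the weak space $L^{q,\infty}$ carries the norm $\sup_{\omega\subset\Omega}|\omega|^{1/q-1}\int_\omega|v|$. We set $L=MA$ and $R=(I+\tau L)^{-1}$. Constants $C$ are independent of $n$ and $\tau$, and $o(1)$ refers to $\tau\to0$.

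## 2. Bounds in the critical space

Since (A1) persists when $p$ is increased, we take $p\ge4$ in sections 2 and 3. Define

$$m=\frac{3p}2,\qquad X=L^{m,\infty},\qquad Y=L^{m/(p+1),\infty},\qquad Z=L^{(p+1)m,\infty}.$$

We measure the singularities of $v$ by

$$\kappa(v)=\limsup_{s\to\infty}\ s\Big(\frac3{4\pi}\big|\{|v|>s\}\big|\Big)^{1/m}.$$

Then $\kappa(v)<\infty$ exactly when $v\in X$, and $\kappa=0$ on $L^m$. In three dimensions $\kappa(K|x|^{-2/p})=K$ when $0\in\Omega$. If $\kappa(v)<K$ and $B$ is large, then $w=v1_{\{|v|>B\}}$ satisfies $|\{|w|>s\}|\le\frac{4\pi}3(K/s)^m$ for all $s>0$. In particular $\|w\|_X\le CK$.

The Sobolev–Lorentz embedding $H^1\subset L^{6,2}$ and Hölder's inequality in Lorentz spaces give

$$\int_\Omega|w|^p|v_1v_2|\,dx\le C\|w\|_X^p\|v_1\|_{H^1}\|v_2\|_{H^1}. \tag{2.1}$$

Hence $E[v]<\infty$ and $g(v)\in V^{-1}\cap Y$ for $v\in V\cap X$. Moreover, $g:V\to V^{-1}$ is Lipschitz on sets bounded in $X$. From now on $u^0\in V\cap X$.

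We recall the needed facts about (1.1). Weak solutions are defined by testing with the eigenfunctions of $N$.

**Proposition 2.1.** *Problem (1.1) has a solution $u\in C([0,\infty);V)$ such that $E_1[u(t)]$ is continuous, $u\in L^\infty(T_1,T;H^2)$ for $0<T_1<T$, and*

$$E[u(t)]+\int_0^t\|u_t\|_{\mathcal H}^2\,ds=E[u^0]. \tag{2.2}$$

*Every weak solution $v\in L^\infty(0,T;V\cap X)$ with $v_t\in L^2(0,T;\mathcal H)$ and $v(0)=u^0$ equals $u$.*

The existence statement is classical. If $F''$ is bounded below, $E$ is lower semicontinuous and convex up to a quadratic term on $u^0+\mathcal H$, so [3, Chapter III] applies. Continuity of $E[u(t)]$ and lower semicontinuity of its two parts give the stated continuity. If $F$ is subcritical, $g:V\to V^{-\sigma}$ is Lipschitz on bounded sets for some $\sigma<1$, so [9, Chapter 3] applies. In both cases $u_t\in L^\infty(T_1,T;\mathcal H)$, which bounds $\mu$ in $L^2$. Elliptic regularity for $Au+g(u)=\mu$ then gives the $H^2$ bound.

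For uniqueness, let $w=u-v$. Either alternative in (A2), with interpolation, gives $-(g(u)-g(v),w)\le\|\nabla w\|^2+C\|w\|_{\mathcal H}^2$. Thus $\frac d{dt}\|w\|_{\mathcal H}^2\le C\|w\|_{\mathcal H}^2$, and $w=0$.

### 2.1. Technical lemmas

**Lemma 2.2.** *Let $1<q_1\le q_2<\infty$, $\nu=\frac32(1/q_1-1/q_2)$, and $0<t_j\le T$. If $j=1$, assume $\nu\le1$. Then*

$$\|R^j\|_{L^{q_1}\to L^{q_2}}\le Ct_j^{-\nu/\ell},\qquad\|R^jM\|_{L^{q_1}\to L^{q_2}}\le Ct_j^{-1+(1-\nu)/\ell}, \tag{2.3}$$

*and the same bounds hold between the corresponding weak spaces. Moreover, for $t_n\le T$,*

$$\Big\|\tau\sum_{j=1}^nR^jMh_j\Big\|_X\le C\max_j\|h_j\|_Y . \tag{2.4}$$

*Proof.* The heat kernel of $N$ has a Gaussian upper bound. By the spectral multiplier theorem [6], $\|\varphi(N)\|_{L^q\to L^q}\le C_q\sup|\varphi|$ for $1<q<\infty$ whenever $\varphi$ is bounded and holomorphic on $|\arg z|<\pi/8$ and continuous at $0$. On this sector,

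$$|1+\tau z^{\ell-1}(z+\lambda)|^j\ge(1+\tau|z|^\ell/2)^j\ge(1+t_j|z|^\ell/4)^{\min(j,2)} .$$

Apply the multiplier theorem to $(I+N)^\nu R^j$ and $(I+N)^\nu R^jM$. Since $(I+N)^{-\nu}$ maps $L^{q_1}$ to $L^{q_2}$, we obtain (2.3). Real interpolation with $\nu$ fixed gives the weak-space bounds.

In (2.4), the term $j=1$ is covered by (2.3) with $\nu=1$. For $j\ge2$, use (2.3) from $Y$ to $L^{q_\pm,\infty}$, where $1/q_\pm=1/m\pm\eta$ and $\eta=1/(2m)$. For every $\omega\subset\Omega$,

$$\int_\omega|\tau R^jMh_j|\le C|\omega|^{1-1/m}\,\frac1j\,\min_\pm\Big(\frac{t_j^{3/(2\ell)}}{|\omega|}\Big)^{\pm\eta}\|h_j\|_Y .$$

For fixed $b>0$, the sum $\sum_jj^{-1}\min_\pm(j/j_0)^{\pm b}$ is bounded uniformly in $j_0>0$. This proves (2.4). ∎

The scheme is uniquely solvable in $V\cap X$. Indeed, $RM$ maps $V^{-1}\cap Y$ into $V\cap X$. Eliminating $u^{n+1}$ leaves a scalar linear equation for $r^{n+1}$ with coefficient $1+\tau(g(u^n),RMg(u^n))/(2E_1[u^n])\ge1$. With $f^k=\xi^kg(u^k)$, we have

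$$u^n=R^{n-h}u^h-\tau\sum_{k=h}^{n-1}R^{n-k}Mf^k,\qquad \delta u^n=-\tau RM(Au^n+f^n). \tag{2.5}$$

Put $J_k=\|\delta u^k\|_1^2+\|\delta u^k\|_{\mathcal H}^2/\tau$. By (1.3) and interpolation, for $t_n\le T$,

$$\|u^n\|_1+|r^n|+|\xi^n|+\sum_k\big(J_k+(\delta r^k)^2\big)\le C,\qquad\|\delta u^k\|^2\le C\tau^{1/\ell}J_k . \tag{2.6}$$

**Lemma 2.3.** *As $t_n\to0$, uniformly in $\tau$, we have $\limsup|r^n|\le r^0$ and $\liminf\Phi(u^n)\ge r^0$. In particular, for each $\eta>0$ there is $T_\eta>0$ such that $|\xi^n|\le1+\eta$ when $t_{n+1}\le T_\eta$.*

*Proof.* By (1.3), $\|u^n-u^0\|_{\mathcal H}^2\le t_nE[u^0]$. Along any sequence with $t_n\to0$, therefore, $u^n\to u^0$ weakly in $V$ and strongly in $L^2$. Fatou's lemma gives the bound for $\Phi(u^n)$. Weak lower semicontinuity of $(Av,v)$ and (1.3) give the bound for $r^n$. ∎

We also use the discrete Gronwall inequality [7, Lemma 7.1]. If $\theta,\gamma\in(0,1]$ and $y_n\ge0$, then on $0<t_n\le T$,

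$$y_n\le b\,t_n^{\theta-1}+C\tau\sum_{k=1}^{n-1}t_{n-k}^{\gamma-1}y_k\quad\text{implies}\quad y_n\le C'b\,t_n^{\theta-1}. \tag{2.7}$$

The following property replaces the $H^2$ bound of [19].

**Property (S).** There is $T_0\in(0,1]$ such that $\|u^n\|_X\le C$ for $t_n\le T_0$. Furthermore, for every $\varepsilon>0$ there are $C_\varepsilon,n_\varepsilon\ge1$, independent of $\tau$, such that

$$\big\|\big(|u^n|-C_\varepsilon t_n^{-1/(\ell p)}\big)_+\big\|_X\le\varepsilon\qquad\text{for } n\ge n_\varepsilon,\ t_n\le T_0. \tag{2.8}$$

### 2.2. Both gradient flows: small singularities

**Lemma 2.4.** *There is $\kappa_0>0$, independent of $u^0$, such that (S) holds if $\kappa(u^0)<\kappa_0$.*

*Proof.* By Lemma 2.3, take $T_0\le1$ such that $|\xi^k|\le2$ for $t_{k+1}\le T_0$. Suppose $|u^k|\le w+v$ with $w,v\ge0$. We can then split $f^k=f_1^k+f_2^k$ with

$$|f_1^k|\le C_0w^{p+1},\qquad|f_2^k|\le C_0(1+v)^{p+1}.$$

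If $\|w\|_X\le\varepsilon$ for each $k$, then by (2.4) the terms $f_1^k$ contribute at most $C_1\varepsilon^{p+1}$ to the $X$ norm of the sum in (2.5). The constants $C_0$ and $C_1$ do not depend on $u^0$. Fix $\varepsilon_0>0$ with $2C_1(2\varepsilon_0)^p\le1/2$.

*Boundedness.* If $\kappa_0$ is small, we can write $u^0=v^0+w^0$ with $v^0\in L^\infty$ and $\|R^nw^0\|_X\le\varepsilon_0/3$ for $0\le t_n\le1$. The functions $R^nv^0$ are bounded in $Z$. Put $w^n=u^n-R^nv^0$, and suppose $\|w^k\|_X\le\varepsilon_0$ for $k<n$. In the corresponding splitting, $f_2^k$ is bounded in $X$, so (2.3) gives

$$\|w^n\|_X\le\varepsilon_0/3+C_1\varepsilon_0^{p+1}+C(v^0)T_0^{1/\ell}\le\varepsilon_0$$

once $T_0$ is small. By induction, $u^n$ is bounded in $X$ for $t_n\le T_0$.

*Decay.* Call $\varepsilon$ admissible if (2.8) holds for some $C_\varepsilon$ and $n_\varepsilon$. Let $\alpha=1/(\ell(p+1))$. Since $(|v|-B)_+\le B^{-p}|v|^{p+1}$,

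$$\|(|v|-B)_+\|_X\le CB^{-p}\|v\|_Z^{p+1}.$$

It follows that $2\varepsilon'$ is admissible if, for all $n$ beyond a fixed index and $t_n\le T_0$,

$$u^n=w+v,\qquad\|w\|_X\le\varepsilon',\qquad\|v\|_Z\le Ct_n^{-\alpha}. \tag{2.9}$$

In particular, $2\varepsilon_0$ is admissible.

Now let $\varepsilon\le2\varepsilon_0$ be admissible, $n\ge2n_\varepsilon$, and $h=\lfloor n/2\rfloor$. Set $B=C_\varepsilon t_h^{-1/(\ell p)}\ge1$. For $h\le k<n$, split $f^k$ using $w=(|u^k|-B)_+$ and $v=\min(|u^k|,B)$. Then

$$\|f_2^k\|_X\le CB^p\|1+|u^k|\|_X\le Ct_n^{-1/\ell}.$$

By (2.3) from $X$ to $Z$,

$$\Big\|R^{n-h}u^h-\tau\sum_{k=h}^{n-1}R^{n-k}Mf_2^k\Big\|_Z\le Ct_n^{-\alpha}+Ct_n^{-1/\ell}\,\tau\sum_{j=1}^nt_j^{1/\ell-\alpha-1}\le Ct_n^{-\alpha}.$$

Thus (2.9) holds with $\varepsilon'=C_1\varepsilon^{p+1}$, and $2C_1\varepsilon^{p+1}\le\varepsilon/2$ is admissible. Iteration proves (S). ∎

### 2.3. $L^2$ gradient flow: the constant $K_*$

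In this subsection $d=3$. Put $a=2/p$, $c=a(1-a)=\beta K_*^p$, and $\psi(x)=|x|^{-a}$. In the sense of distributions on $\mathbb R^3$,

$$-\Delta\psi=c\,\psi^{p+1}. \tag{2.10}$$

**Lemma 2.5.** *Let $\ell=1$ and $d=3$, with Dirichlet or periodic conditions, and assume (A3). If $\kappa(u^0)<K_*$, then (S) holds.*

*Proof. Step 1: rearrangement.* Let $f\ge0$ on $\Omega$, and let $h\ge0$ be radial and nonincreasing on $\mathbb R^3$. Write $f\prec h$ if $\int_\omega f\le\int_{\omega^*}h$ for all $\omega\subset\Omega$, where $\omega^*$ is the centered ball of volume $|\omega|$. Such relations can be added. By the Hardy–Littlewood–Pólya theorem, they are preserved when a nonnegative, convex, nondecreasing function is applied to both sides.

Let $G_j$ be the kernel of $(I-\tau\Delta)^{-j}$ on $\mathbb R^3$. It is radial, nonincreasing, and has mass one. We claim that, for every $\eta>0$,

$$f\prec h\quad\text{implies}\quad R^jf\prec(1+\eta)\,G_j*h+C_\eta\|f\|_{L^1}. \tag{2.11}$$

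Extend $f$ by zero and let $f^*$ be its symmetric decreasing rearrangement. The Riesz inequality [14, Theorem 3.7] gives

$$\int_\omega G_j*f\le\int f^*\,(G_j*1_{\omega^*})\le\int h\,(G_j*1_{\omega^*})=\int_{\omega^*}G_j*h. \tag{2.12}$$

The second inequality holds because $G_j*1_{\omega^*}$ is radial and nonincreasing. In the Dirichlet case $R^jf\le G_j*f$, which proves (2.11).

In the periodic case, extend $f$ and $1_\omega$ periodically, so that again $R^jf\le G_j*f$. Apply (2.12) to their restrictions to a translate of the period cell, and average over all translates. If $l_i$ are the periods, this gives

$$\int_{\mathbb R^3}G_j(z)\prod_i\Big(1-\frac{|z_i|}{l_i}\Big)_+\int_\omega f(x-z)\,dx\,dz\le\int_{\omega^*}G_j*h .$$

The product is at least $(1+\eta)^{-1}$ on some ball $|z|\le\rho$. Since $G_j$ is radial, nonincreasing, and of mass one, the periodization of $G_j1_{\{|z|>\rho\}}$ is bounded independently of $j$ and $\tau$. The remaining part of $G_j*f$ is therefore at most $C_\eta\|f\|_{L^1}$, and (2.11) follows.

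*Step 2: a comparison sequence.* Choose $K\in(\kappa(u^0),K_*)$. Take $\eta>0$ so small that

$$K'=(1+\eta)K,\qquad\beta'=(1+\eta)^4\beta\qquad\text{satisfy}\qquad b:=(1+\eta)\beta'(K')^p/c<1 .$$

Define radial nonincreasing functions

$$W^0=K'\psi,\qquad W^{n+1}=G_1*\big(W^n+\tau\beta'(W^n)^{p+1}\big).$$

By (2.10), $\psi=G_1*(\psi+\tau c\psi^{p+1})$. Induction gives

$$W^n\le K'\psi,\qquad\tau\sum_{j\ge1}G_j*\psi^{p+1}\le\psi/c .$$

Also $G_j*\psi\le Ct_j^{-1/p}$. This follows from $e^{t\Delta}\psi\le Ct^{-1/p}$ and $(I-\tau\Delta)^{-j}=\frac1{(j-1)!}\int_0^\infty s^{j-1}e^{-s}e^{s\tau\Delta}ds$.

We show that for every $\varepsilon>0$,

$$W^n\le\varepsilon\psi+C_\varepsilon t_n^{-1/p}\qquad(n\ge n_\varepsilon). \tag{2.13}$$

This holds for $\varepsilon=K'$. Suppose it holds for some $\varepsilon\le K'$, and let $n\ge2n_\varepsilon$. For $\lfloor n/2\rfloor\le k<n$,

$$(W^k)^{p+1}\le(1+\eta)\varepsilon^{p+1}\psi^{p+1}+Ct_n^{-1-1/p}.$$

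Duhamel's formula from step $\lfloor n/2\rfloor$ then gives

$$W^n\le(1+\eta)\beta'\varepsilon^{p+1}\psi/c+Ct_n^{-1/p}\le b\,\varepsilon\psi+Ct_n^{-1/p}.$$

Since $b<1$, iteration proves (2.13).

*Step 3: comparison.* We have $|u^0|\prec K\psi+C$. By (2.11), there is $B_0$ such that $|u^0|\prec W^0+B_0$ and $R^n|u^0|\prec K'G_n*\psi+B_0$ for $n\ge1$. Let $B_1=B_0+1$, and take $T_0\le\min(1,T_\eta)$ with $T_\eta$ from Lemma 2.3.

Suppose $t_n\le T_0$ and $|u^k|\prec W^k+B_1$ for $k<n$. By (A3),

$$|f^k|\le(1+\eta)^2\beta|u^k|^{p+1}+C\prec(1+\eta)^3\beta(W^k)^{p+1}+C(B_1).$$

Since $\psi^{p+1}$ is locally integrable, this also gives $\|f^k\|_{L^1}\le C(B_1)$. Now (2.5), (2.11), and positivity of $R$ yield

$$|u^n|\prec W^n+B_0+C(B_1)T_0 .$$

Choose $T_0$ with $C(B_1)T_0\le1$. By induction, $|u^n|\prec W^n+B_1$ for $t_n\le T_0$, so $u^n$ is bounded in $X$. Finally, apply the convex function $s\mapsto(s-B_1-C_\varepsilon t_n^{-1/p})_+$ and use (2.13) to get

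$$\big(|u^n|-B_1-C_\varepsilon t_n^{-1/p}\big)_+\prec\varepsilon\psi .$$

The left side has $X$ norm at most $C\varepsilon$, which proves (S). ∎

## 3. Convergence

By (2.6) and the Aubin–Lions–Simon lemma, the piecewise linear interpolants of $u^n$ are relatively compact in $C([0,T];L^2)$. The piecewise constant interpolants have the same limits in $L^\infty(0,T;L^2)$ as $\tau\to0$. To identify these limits, we study

$$D^n=\Phi(u^n)-r^n,\qquad Q_n=\int_\Omega(1+|u^n|+|u^{n+1}|)^p|\delta u^n|^2dx .$$

Note that $D^0=0$ and

$$\xi^n-1=\frac{\delta r^n-D^n}{\Phi(u^n)}. \tag{3.1}$$

Let $v_s=u^n+s\,\delta u^n$ and $\varphi(s)=\Phi(v_s)$. By (2.1) and dominated convergence, $\varphi\in C^2[0,1]$. Since $\varphi'(0)=\delta r^n$,

$$\delta D^n=\int_0^1(1-s)\varphi''(s)\,ds,\qquad\varphi''=\frac{(F''(v_s)\delta u^n,\delta u^n)}{2\Phi(v_s)}-\frac{(g(v_s),\delta u^n)^2}{4\Phi(v_s)^3}. \tag{3.2}$$

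For $v$ bounded in $V\cap X$, the Cauchy–Schwarz inequality and (2.1) give $(g(v),w)^2\le C\int(1+|v|)^pw^2$. Hence

$$|\delta D^n|\le CQ_n,\qquad(\delta r^n)^2\le C\int_\Omega(1+|u^n|)^p|\delta u^n|^2dx. \tag{3.3}$$

The first constant depends on the $X$ norms of $u^n$ and $u^{n+1}$, and the second only on that of $u^n$. Finally, if $|v|\le B+w$ with $B\ge1$ and $w\ge0$, then (2.1) and (2.6) give

$$\int_\Omega(1+|v|)^p|\delta u^n|^2dx\le C\big(\|w\|_X^p+B^p\tau^{1/\ell}\big)J_n . \tag{3.4}$$

**Lemma 3.1.** *Suppose that, for small $\tau$, $\|u^n\|_X\le C$ for $t_n\le T$, and that $\sum_{t_{k+1}\le T}Q_k\to0$. Then*

$$\max_{t_n\le T}\Big(\|u^n-u(t_n)\|_{H^1}+|r^n-\Phi(u(t_n))|\Big)\to0\qquad\text{as }\tau\to0. \tag{3.5}$$

*Proof.* By (3.1) and (3.3), $D^n\to0$ uniformly for $t_n\le T$, and $\xi^n\to1$ uniformly for $t_{n+1}\le T$. Take a convergent subsequence of interpolants. Since $m>p+1$, the bound in $X$ upgrades convergence in $L^2$ to convergence in $L^{p+1}$. We can thus pass to the limit in (1.2). By Proposition 2.1 the limit is $u$, so the whole family converges in $L^2$, uniformly in time.

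Consider any sequence with $\tau\to0$ and $t_n\to t$, where $t_n\le T$. Weak lower semicontinuity, Fatou's lemma, and $D^n\to0$ give

$$\begin{gathered}\liminf(Au^n,u^n)\ge(Au(t),u(t)),\qquad\liminf r^n\ge\Phi(u(t)),\\ \liminf\sum_{k<n}\frac{\|\delta u^k\|_{\mathcal H}^2}\tau\ge\int_0^t\|u_t\|_{\mathcal H}^2\,ds .\end{gathered}$$

Comparison of (1.3) with (2.2) shows that each of the three quantities converges to its lower bound. Hence $u^n\to u(t)$ in $V$ and $r^n\to\Phi(u(t))$. Continuity of $u$ and $\Phi(u)$ gives (3.5). ∎

**Theorem 3.2.** *Assume (A1) with $p\ge4$ and (A2), and let $u^0\in V$. Suppose that one of the following holds.*

1. *$\ell\in\{1,2\}$ and $\kappa(u^0)<\kappa_0$. This includes every $u^0\in V\cap L^{3p/2}$.*
2. *$\ell=1$, $d=3$, the boundary conditions are Dirichlet or periodic, (A3) holds, and $\kappa(u^0)<K_*$.*

*Then (3.5) holds for every $T>0$. Moreover, $\max_{t_n\le T}\|u^n\|_X$ stays bounded as $\tau\to0$.*

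If $d\le2$ or $p=4$, then $V\subset L^{3p/2}$, so the theorem applies to every $u^0\in V$.

*Proof.* Property (S) holds by Lemma 2.4 or Lemma 2.5. We verify the hypotheses of Lemma 3.1, first on $[0,T_0]$ and then on $[0,T]$.

*Step 1: a fixed number of steps.* We claim that $u^k\to u^0$ in $V$ for each fixed $k$. Suppose this holds for $k$. Then $g(u^k)\to g(u^0)$ in $V^{-1}$ by (2.1) and (S). By the spectral theorem, the operators $\tau RM:V^{-1}\to V$ are uniformly bounded and tend to zero strongly. Since $\xi^k$ is bounded, (2.5) gives $\|\delta u^k\|_1\to0$. This proves the claim by induction, and shows that $Q_k\le C\|\delta u^k\|_1^2\to0$.

*Step 2: the interval $[0,T_0]$.* For $k\ge n_\varepsilon$ and $t_{k+1}\le T_0$, (2.8) and (3.4) give

$$Q_k\le C\big(\varepsilon^p+C_\varepsilon^pk^{-1/\ell}\big)J_k .$$

Together with Step 1 and (2.6), this yields, for every $n_1\ge n_\varepsilon$,

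$$\limsup_{\tau\to0}\sum_{t_{k+1}\le T_0}Q_k\le C\big(\varepsilon^p+C_\varepsilon^pn_1^{-1/\ell}\big).$$

Let $n_1\to\infty$ and then $\varepsilon\to0$. The sum tends to zero, so (3.5) holds on $[0,T_0]$.

*Step 3: the interval $[T_0,T]$.* Let $e^n=u^n-u(t_n)$ and $h=\lfloor T_0/\tau\rfloor$. The solution $u$ is bounded on $\Omega\times[T_0/2,T]$. By (2.8), for each $\varepsilon$ there is $B$ such that $\|(|e^h|-B)_+\|_X\le\varepsilon$ for small $\tau$. By Step 2, $\min(|e^h|,B)\to0$ in $L^m$. Hence $\|e^h\|_X\to0$.

For $t_h\le t_n\le T$, consider the consistency error

$$u(t_n)-R^{n-h}u(t_h)+\tau\sum_{k=h}^{n-1}R^{n-k}Mg(u(t_k)).$$

This is the error of the Euler method for the linear problem $v_t+Lv=-Mf$ with data $(u(t_h),g(u(t_h+\cdot)))$. These data lie in a fixed compact subset of $L^2\times C([0,T];L^2)$. On that space the exact and discrete solution operators are uniformly bounded, and the method converges on each eigenspace of $N$. So the consistency error tends to zero in $L^2$, uniformly in $n$. It is bounded in $L^{2m}$ by (2.3), and therefore tends to zero in $X$.

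Fix $\rho\in(0,1)$ and suppose that $\|e^k\|_X\le\rho$ for $h\le k<n$. The constants below are independent of $\rho$. Since $|u^k|\le C+|e^k|$, Step 2, (3.3), and (3.4) give, for these $k$,

$$|D^k|+(\delta r^k)^2\le C\rho^p+o(1).$$

As $p\ge4$, (3.1) implies $|\xi^k-1|\le C\rho^2+o(1)$. We also have the pointwise bound

$$|f^k-g(u(t_k))|\le C\big(|\xi^k-1|+|e^k|\big)+C|e^k|^{p+1}.$$

Apply (2.3) to the first part and (2.4) to the second. Then (2.5) gives

$$\|e^n\|_X\le C\rho^2+o(1)+C\tau\sum_{k=h}^{n-1}t_{n-k}^{1/\ell-1}\|e^k\|_X .$$

The same inequality holds at the earlier indices, so (2.7) yields $\|e^n\|_X\le C\rho^2+o(1)$. This is at most $\rho$ if first $\rho$ and then $\tau$ is small.

By induction, $\|e^n\|_X\le\rho$ for $t_h\le t_n\le T$. Thus $u^n$ is bounded in $X$, and (3.4) gives $\sum_{t_{k+1}\le T}Q_k\le C\rho^p+o(1)$. Since $\rho$ can be arbitrarily small, Lemma 3.1 applies on $[0,T]$. ∎

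## 4. Error estimate

In this section $p>0$ is any exponent for which (A1) holds. All regularity hypotheses concern the initial datum.

**Theorem 4.1.** *Let $\ell\in\{1,2\}$ and assume (A1) and (A2). Let $u^0\in V\cap L^q$ for some $q>3p/2$, and suppose that*

$$\mu^0:=Au^0+g(u^0)\in V^{2\ell\theta-1}\qquad\text{for some }\theta\in(0,1].$$

*Then for every $T>0$ there is $C$, depending on $T$, $u^0$, and the equation, such that for all $\tau\in(0,1]$,*

$$\max_{t_n\le T}\Big(\|u^n-u(t_n)\|_{H^1}+|r^n-\Phi(u(t_n))|\Big)\le C\tau^\theta . \tag{4.1}$$

*Proof.* By (2.6), it suffices to consider small $\tau$. We may assume $6\le q<\infty$. Apply Theorem 3.2 with the exponent $2q/3>p$. The scheme converges, and $u^n$ is bounded in $L^{q,\infty}$. By Fatou's lemma, so is $u(t)$.

Choose $b\in(3/2,3]$ with $pb<q$, and put $\sigma=3/b-1\in[0,1)$. On bounded subsets of $V\cap L^{q,\infty}$, the function $(1+|v|)^p$ is bounded in $L^b$. Hölder's and Sobolev's inequalities give, on such sets,

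$$\|g(v)\|_{-\sigma}\le C,\qquad\|g(v)-g(w)\|_{-\sigma}+|\Phi(v)-\Phi(w)|\le C\|v-w\|_1 . \tag{4.2}$$

Set $\gamma=(1-\sigma)/(2\ell)$, so that $-\sigma=2\ell\gamma-1$.

*Step 1: linear estimates.* Define

$$S_j=\tau\sum_{i=1}^jR^iM-\int_0^{t_j}e^{-tL}M\,dt .$$

For $x\ge0$ we have $0\le(1+x)^{-j}-e^{-jx}\le\frac12jx^2(1+x)^{-j}$. It follows that this difference is at most $\min(x,2/j)$. Thus, at an eigenvalue $z$ of $N$, the symbols of $R^jM$ and $S_j/\tau$ are bounded in modulus by $Cz^{\ell-1}(1+t_jz^\ell)^{-1}$. The symbol of $e^{-tL}M$ obeys the same bound with $t$ in place of $t_j$. For $\vartheta\in[0,1]$, as operators from $V^{2\ell\vartheta-1}$ to $V$, we obtain

$$\|R^jM\|\le Ct_j^{\vartheta-1},\qquad\|S_j\|\le C\tau t_j^{\vartheta-1},\qquad\|e^{-tL}M\|\le Ct^{\vartheta-1}. \tag{4.3}$$

*Step 2: increments.* Set $f^{-1}=g(u^0)$. By (2.5), $\delta u^n=R\,\delta u^{n-1}-\tau RM(f^n-f^{n-1})$ for $n\ge1$. Therefore

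$$\delta u^n=-\tau R^{n+1}M\mu^0-\tau\sum_{k=0}^nR^{n+1-k}M(f^k-f^{k-1}). \tag{4.4}$$

Let $y_k=\|\delta u^k\|_1$ and $y_{-1}=0$. By (4.2), $|\delta r^k|\le Cy_k$. The definition of $\xi^k$ and (4.2) then give

$$\|f^k-f^{k-1}\|_{-\sigma}\le C(y_k+y_{k-1}).$$

Using (4.3) in (4.4), we find

$$y_n\le C\tau t_{n+1}^{\theta-1}+C\tau\sum_{k=0}^nt_{n+1-k}^{\gamma-1}y_k .$$

The term $k=n$ equals $C\tau^\gamma y_n$ and can be absorbed. By (2.7),

$$y_n+\|f^n-f^{n-1}\|_{-\sigma}\le C\tau t_{n+1}^{\theta-1}. \tag{4.5}$$

In particular, $\max y_n\le C\tau^\theta$ and $\sum y_n\le C$. Hence $\sum Q_n\le C\sum y_n^2\le C\tau^\theta$, and (3.1) and (3.3) give

$$|D^n|\le C\tau^\theta,\qquad|\xi^k-1|\le C\tau^\theta\qquad(k<n,\ t_n\le T). \tag{4.6}$$

Summing (4.5) and letting $\tau\to0$ also shows that

$$\|u(t)-u(s)\|_1\le C|t-s|^\theta\qquad(0\le s,t\le T). \tag{4.7}$$

*Step 3: the error.* Let $e^n=u^n-u(t_n)$, and let $f_\tau=f^k$ on $[t_k,t_{k+1})$. Sum (4.4) and subtract

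$$u(t_n)-u^0=-\int_0^{t_n}e^{-(t_n-t)L}M\big(Au^0+g(u(t))\big)dt .$$

Since $Au^0+f_\tau(t)=\mu^0+\sum_{t_k\le t}(f^k-f^{k-1})$, the result is

$$e^n=-S_n\mu^0-\sum_{k=0}^{n-1}S_{n-k}(f^k-f^{k-1})-\int_0^{t_n}e^{-(t_n-t)L}M\big(f_\tau-g(u)\big)dt .$$

By (4.3) and (4.5), the first two terms are bounded in $V$ by

$$C\tau t_n^{\theta-1}+C\tau^2\sum_{k<n}t_{n-k}^{\gamma-1}t_{k+1}^{\theta-1}\le C\tau t_n^{\theta-1}\le C\tau^\theta .$$

On $[t_k,t_{k+1})$, estimates (4.2), (4.6), and (4.7) give $\|f_\tau-g(u)\|_{-\sigma}\le C(\tau^\theta+\|e^k\|_1)$. Thus

$$\|e^n\|_1\le C\tau^\theta+C\tau\sum_{k=1}^{n-1}t_{n-k}^{\gamma-1}\|e^k\|_1 ,$$

and (2.7) yields $\|e^n\|_1\le C\tau^\theta$. Finally, $|r^n-\Phi(u(t_n))|\le|D^n|+C\|e^n\|_1$. ∎

**Remark 4.2.** The hypotheses of [19, Theorems 4.1 and 4.2] imply ours with $\theta=1$. There $F$ is subcritical, so the integrability of $u^0$ is automatic. The regularity assumed there gives

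$$Lu_t=-u_{tt}-M(g'(u)u_t)\in L^2(0,T;V^{1-\ell}).$$

Hence $u_t\in L^2(0,T;V^{1+\ell})\cap H^1(0,T;V^{1-\ell})\subset C([0,T];V)$. It follows that $M\mu^0=-u_t(0)\in V$, that is, $\mu^0\in V^{2\ell-1}$.

## 5. Failure of convergence

In the next theorem the equation is well posed, and the scheme is uniquely solvable and satisfies (1.3) for every time step. Nevertheless, the auxiliary variable acquires an error of order one within $O(\log\log(1/\tau))$ steps, and this error persists.

**Theorem 5.1.** *Let $d=3$, $p>4$, and $\ell\in\{1,2\}$, with any of the boundary conditions of section 1. Assume (A1) and (A3). Let $u^0\in V\cap X$ satisfy $u^0(x)\ge K|x-x_0|^{-2/p}$ near an interior point $x_0$, where $K>K_*$. Put*

$$D_*=r^0\,\frac{K^p-K_*^p}{K^p+K_*^p}>0 .$$

1. *For $0<T_1<T$, we have $\displaystyle\liminf_{\tau\to0}\min_{T_1\le t_n\le T}\big(\Phi(u^n)-r^n\big)\ge D_*$.*
2. *Every limit $v$ of the interpolants in $C([0,T];L^2)$ as $\tau\to0$ is a weak solution of*
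$$v_t=-M\big(Av+\xi(t)g(v)\big),\qquad\xi(t)\le\frac{\sqrt{E[u^0]}}{\sqrt{E[u^0]}+D_*}<1, \tag{5.1}$$
*for some $\xi\in L^\infty(0,T)$.*
3. *No such limit equals $u$. In particular, $\displaystyle\liminf_{\tau\to0}\max_{t_n\le T}\|u^n-u(t_n)\|>0$ for every $T>0$.*

*Proof.* Take $x_0=0$, and let $a$, $c$, $\psi$ be as in section 2.3. Note that $a<1/2$.

*Step 1: the chemical potential.* Let $b_n=\|\delta u^n\|_{\mathcal H}/\tau$, so that $\tau\sum b_n^2\le E[u^0]$. This quantity equals $\|\mu^{n+1}\|$ if $\ell=1$ and $\|\nabla\mu^{n+1}\|$ if $\ell=2$. Let $\bar u=0$ if $\ell=1$, and let $\bar u$ be the conserved mean of $u^n$ if $\ell=2$. In both cases $|(\mu^{n+1},u^n-\bar u)|\le Cb_n$.

By (A3), $g(s)(s-\bar u)\ge\frac\beta2|s|^{p+2}-C$. Testing the equation for $\mu^{n+1}$ with $u^n-\bar u$ and using (2.6), we get

$$|\xi^n|\int_\Omega|u^n|^{p+2}dx\le C(1+b_n). \tag{5.2}$$

When $\ell=2$, this bounds the mean of $\mu^{n+1}$ by $C(1+b_n)$. Thus, for both flows and on bounded time intervals,

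$$\|\mu^{n+1}-\lambda u^{n+1}\|\le C\tau^{-1/2}. \tag{5.3}$$

*Step 2: growth of the singularity.* Fix $\zeta$ with $(K_*/K)^p<\zeta<1$. Choose $\eta\in(0,1)$ such that $\bar K:=K_*\big((1-\eta)^2\zeta\big)^{-1/p}<K$. Define

$$K_0=K,\quad K_{n+1}=K_n^{p+1}/\bar K^p,\qquad\rho_0=\tau,\quad\rho_{n+1}=\rho_n^{p/2}.$$

Let $\mathcal B_n$ be the ball of radius $\rho_n$ about $0$. We claim that the following holds for all small $\tau$. If $t_n\le1$ and $\xi^k\ge\zeta$ for every $k<n$, then

$$(-1)^nu^n\ge K_n\psi\quad\text{a.e. in }\mathcal B_n. \tag{5.4}$$

This is true for $n=0$. Assume (5.4) and $\xi^n\ge\zeta$. On $\mathcal B_n$ the function $K_n\psi\ge K\tau^{-a}$ is large, so (A3) gives $(-1)^ng(u^n)\ge(1-\eta)\beta(K_n\psi)^{p+1}$. Put

$$w=(-1)^{n+1}u^{n+1},\qquad\tilde K=\frac{K_{n+1}}{1-\eta},\qquad h=|\mu^{n+1}-\lambda u^{n+1}|\,1_{\mathcal B_n}.$$

The equation for $\mu^{n+1}$ gives

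$$-\Delta w\ge c\tilde K\psi^{p+1}-h\quad\text{in }\mathcal B_n .$$

Let $P=(4\pi|x|)^{-1}*h$. By (5.3) and the Cauchy–Schwarz inequality, $0\le P\le C\tau^{-1/2}\le C\rho_n^{-1/2}$ on $\mathcal B_n$. By (2.10), the function $\tilde K\psi-w-P$ is subharmonic in $\mathcal B_n$. The mean value inequality and $\|w\|_{L^6}\le C$ show that, for almost every $x$ with $|x|<\rho_n/2$,

$$(\tilde K\psi-w-P)(x)\le\frac8{|\mathcal B_n|}\int_{\mathcal B_n}(\tilde K\psi+|w|)\le C\big(\tilde K\rho_n^{-a}+\rho_n^{-1/2}\big).$$

Since $\tilde K\ge K$ and $a<1/2$, we obtain $w\ge\tilde K(\psi-C\rho_n^{-1/2})$ there, with $C$ independent of $n$.

For small $\tau$ we have $\rho_{n+1}\le\rho_n/2$. On $\mathcal B_{n+1}$ we have $\psi\ge\rho_n^{-1}$, and therefore $C\rho_n^{-1/2}\le C\tau^{1/2}\psi\le\eta\psi$. This proves (5.4) for $n+1$.

From (5.4) we get $C\ge\|u^n\|_{L^6}\ge K_n\rho_n^{1/2}$. Taking logarithms gives

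$$(p+1)^n\log(K/\bar K)\le C+\tfrac12(p/2)^n\log(1/\tau),$$

so $2^n\le C\log(1/\tau)$. Consequently there is an index $k_\tau=O(\log\log(1/\tau))$ with $\xi^{k_\tau}<\zeta$.

*Step 3: the gap opens.* Write $k=k_\tau$ and $D=\max(D^k,D^{k+1})$. Since $t_{k+1}\to0$, Lemma 2.3 gives

$$r^0-D-o(1)\le r^{k+1}<\zeta\,\Phi(u^k)\le\zeta(r^0+D)+o(1).$$

Hence $D\ge r^0(1-\zeta)/(1+\zeta)-o(1)$.

*Step 4: the gap persists.* By (A3),

$$|s|^{-p}\Big(F''-\frac{g^2}{2F}\Big)(s)\to\beta\Big(p+1-\frac{p+2}2\Big)>0\qquad(|s|\to\infty).$$

Thus $F''-g^2/(2F)$ is bounded below on $\mathbb R$. Insert the Cauchy–Schwarz inequality $(g(v),w)^2\le\Phi(v)^2\int(g^2/F)(v)\,w^2$ into (3.2). This gives

$$\delta D^n\ge-C\|\delta u^n\|^2,$$

where $C$ depends only on $F$ and $\Omega$. By (2.6), the total decrease of $D^n$ over any range of indices is at most $C\tau^{1/\ell}$. Combining this with Step 3 and letting $\zeta\downarrow(K_*/K)^p$ proves assertion 1.

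*Step 5: the limit equation.* Let $u_\tau=u^n$ and $\xi_\tau=\xi^n$ on $[t_n,t_{n+1})$. Along a subsequence, $u_\tau\to v$ in $L^\infty(0,T;L^2)$ and $\xi_\tau\to\xi$ weak-star in $L^\infty(0,T)$.

By (1.3), $\Phi(u^n)\le\sqrt{E[u^0]}+D^n$. Whenever $D^n\ge0$, (3.1) therefore gives

$$\xi^n\le\frac{\sqrt{E[u^0]}}{\sqrt{E[u^0]}+D^n}+C|\delta r^n| .$$

Since $\tau\sum(\delta r^n)^2\to0$, assertion 1 yields the bound on $\xi$ in (5.1).

By (5.2), $\int_0^T\!\int_\Omega|\xi_\tau||u_\tau|^{p+2}\le C$. Truncation and weak lower semicontinuity give the same bound for $|\xi||v|^{p+2}$. For $B\ge1$, let $g_B(s)=g(\max(-B,\min(s,B)))$. For fixed $B$, we have $\xi_\tau g_B(u_\tau)\rightharpoonup\xi g_B(v)$ in $L^1(\Omega\times(0,T))$. Since $|g(s)-g_B(s)|\le C|s|^{p+2}/B$, letting $B\to\infty$ shows that $\xi_\tau g(u_\tau)\rightharpoonup\xi g(v)$ in $L^1$. This proves assertion 2.

Finally, suppose $v=u$. Subtracting (5.1) from (1.1) gives $(1-\xi(t))Mg(u(t))=0$. So $g(u(t))$ is constant in space for almost every $t$. Along a suitable sequence of such times tending to zero, $u(t)\to u^0$ almost everywhere. Then $g(u^0)$ is constant, which is impossible because $g(u^0)$ is essentially unbounded near $x_0$. Thus $v\ne u$, and compactness gives assertion 3. ∎

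Let $\chi\in C_c^\infty(\Omega)$ equal one near $x_0$, and set $u_K^0=K\chi\,|x-x_0|^{-2/p}$ with $K>0$. For $p>4$, this function belongs to $V\cap X$ and to $L^q$ for every $q<3p/2$. It has finite energy, and $\kappa(u_K^0)=K$. Theorems 3.2 and 5.1 therefore give the following.

**Corollary 5.2.** *Let $d=3$, and let $F$ be a positive polynomial of degree $p+2\ge4$ with leading term $\beta s^{p+2}/(p+2)$.*

1. *For either flow, (3.5) holds for all finite-energy data if and only if the degree is at most six.*
2. *If the degree is at least eight, then for either flow (3.5) holds for all data in $V\cap L^q$ if and only if $q\ge3p/2$.*
3. *If the degree is at least eight, then for the $L^2$ flow with Dirichlet or periodic conditions and datum $u_K^0$, (3.5) holds when $K<K_*$. When $K>K_*$, no subsequence converges to $u$.*

For example, $F(s)=s^8/8-s^2/2+1$ has the critical singularity $K|x|^{-1/3}$, and $K_*=(2/9)^{1/6}$.

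## 6. Concluding remarks

For potentials of polynomial growth with $F''$ bounded below, the restriction $p<4$ in [19] can be replaced by the condition $u^0\in L^{3p/2}$, and this exponent is optimal in three dimensions. With slightly more integrability, the first-order error estimate follows from a condition on the initial chemical potential. Theorem 5.1 shows that unconditional stability of the modified energy does not by itself ensure convergence for finite-energy data.

We have not settled the borderline case $K=K_*$. For the $H^{-1}$ flow, and for the $L^2$ flow with Neumann conditions, we have not determined the best value of $\kappa_0$. When $d=3$, $p>4$, and (A3) holds, it lies in $(0,K_*]$. All results concern the first-order time discretization, and the corresponding thresholds for higher-order and fully discrete SAV schemes remain to be studied.

## References

[1] G. Akrivis, B. Li, and D. Li, *Energy-decaying extrapolated RK–SAV methods for the Allen–Cahn and Cahn–Hilliard equations*, SIAM J. Sci. Comput., 41 (2019), pp. A3703–A3727.

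[2] A. Bouchriti, M. Pierre, and N. E. Alaa, *Remarks on the asymptotic behavior of scalar auxiliary variable (SAV) schemes for gradient-like flows*, J. Appl. Anal. Comput., 10 (2020), pp. 2198–2219.

[3] H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.

[4] H. Brezis and T. Cazenave, *A nonlinear heat equation with singular initial data*, J. Anal. Math., 68 (1996), pp. 277–304.

[5] H. Chen, J. Mao, and J. Shen, *Optimal error estimates for the scalar auxiliary variable finite-element schemes for gradient flows*, Numer. Math., 145 (2020), pp. 167–196.

[6] X. T. Duong, E. M. Ouhabaz, and A. Sikora, *Plancherel-type estimates and sharp spectral multipliers*, J. Funct. Anal., 196 (2002), pp. 443–485.

[7] C. M. Elliott and S. Larsson, *Error estimates with smooth and nonsmooth data for a finite element method for the Cahn–Hilliard equation*, Math. Comp., 58 (1992), pp. 603–630.

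[8] V. A. Galaktionov and J. L. Vázquez, *Continuation of blowup solutions of nonlinear heat equations in several space dimensions*, Comm. Pure Appl. Math., 50 (1997), pp. 1–67.

[9] D. Henry, *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Math. 840, Springer, Berlin, 1981.

[10] M. Hutzenthaler, A. Jentzen, and P. E. Kloeden, *Strong and weak divergence in finite time of Euler's method for stochastic differential equations with non-globally Lipschitz continuous coefficients*, Proc. R. Soc. A, 467 (2011), pp. 1563–1576.

[11] K. F. Lam and R. Wang, *Stability and convergence of relaxed scalar auxiliary variable schemes for Cahn–Hilliard systems with bounded mass source*, arXiv:2501.08543, 2025.

[12] P. Li and D. Wang, *Pointwise monotonicity of the Allen–Cahn flow and dynamical limitations of energy-stable schemes*, arXiv:2609.19023, 2026.

[13] X. Li, J. Shen, and H. Rui, *Energy stability and convergence of SAV block-centered finite difference method for gradient flows*, Math. Comp., 88 (2019), pp. 2047–2068.

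[14] E. H. Lieb and M. Loss, *Analysis*, 2nd ed., AMS, Providence, RI, 2001.

[15] S. Ma, W. Qiu, and X. Yang, *Error estimates for the scalar auxiliary variable (SAV) scheme to the Cahn–Hilliard equation*, arXiv:2211.13555, 2022.

[16] S. Metzger, *A convergent SAV scheme for Cahn–Hilliard equations with dynamic boundary conditions*, arXiv:2203.12326, 2022.

[17] S. Metzger, *A convergent stochastic scalar auxiliary variable method*, arXiv:2308.07060, 2023.

[18] Y. Meyer, *Wavelets, paraproducts, and Navier–Stokes equations*, in Current Developments in Mathematics 1996, International Press, 1997, pp. 105–212.

[19] J. Shen and J. Xu, *Convergence and error analysis for the scalar auxiliary variable (SAV) schemes to gradient flows*, SIAM J. Numer. Anal., 56 (2018), pp. 2895–2912.

[20] J. Shen, J. Xu, and J. Yang, *The scalar auxiliary variable (SAV) approach for gradient flows*, J. Comput. Phys., 353 (2018), pp. 407–416.

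[21] Z. Tan and H. Tang, *A general class of linear unconditionally energy stable schemes for the gradient flows*, arXiv:2203.02290, 2022.

[22] V. Thomée, *Galerkin Finite Element Methods for Parabolic Problems*, 2nd ed., Springer, Berlin, 2006.

[23] F. B. Weissler, *Local existence and nonexistence for semilinear parabolic equations in $L^p$*, Indiana Univ. Math. J., 29 (1980), pp. 79–102.

[24] M. Yamazaki, *The Navier–Stokes equations in the weak-$L^n$ space with time-dependent external force*, Math. Ann., 317 (2000), pp. 635–675.
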